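# The Sample Cost of Learning a Kernel for Prespecified Relative Similarity Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A *relative similarity test* asks which candidate distribution is closer to an anchor. When the kernel is learned, the answer can depend on the hypothesis that the analyst set out to support. We determine how many observations are needed to find one kernel that supports $r$ prespecified comparisons and to confirm them. All bounded kernels are allowed, and the number of distributions and the error probabilities are fixed. Suppose that some test, of any form, detects from $n$ observations per distribution that a supporting kernel exists, and that density ratios are at most $\rho\le\infty$. We turn this test into a two-phase kernel test that uses $O((n\min\{\rho,n\})^r)$ observations. For every $r$, every $\rho\ge4$ and all large $n$, this order is necessary in the worst case, with or without data splitting. Under bounded density ratios, the worst-case cost is linear for one comparison, $\Theta(n^{3/2})$ for a prespecified winner among three or more candidates, and $n^{\Theta(K)}$ for a prespecified ranking of $K=3L+1$ candidates. If the direction of a single comparison is learned along with the kernel, the cost is linear with no condition on density ratios.

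## 1 Introduction

Model evaluation often reduces to deciding whether $\mathbb P$ or $\mathbb Q$ lies closer to a reference distribution $\mathbb U$, when all three are known only through samples. The standard test compares two *maximum mean discrepancies* (MMDs) [2]. Since power depends on the kernel, it is natural to learn the kernel on one part of the data and test on the rest [3].

Zhou, Peng, Tian and Liu [1] pointed out a difficulty with this plan: an analyst who fixes the direction first can then search for a kernel that favors it. Their *anchor-based maximum discrepancy* (AMD) test learns the direction and the kernel together. Their work leaves two questions.

**The Cost of a Prespecified Hypothesis.** A favorable kernel may exist and still be hard to find or to confirm. This matters to an honest analyst, who wants learned kernels to be as powerful as other methods. It also matters to a reader, who wants to know how cheaply a desired conclusion could have been produced. Optimality of learned tests has been proved for particular distribution classes and for hypotheses of equality [5]. Those results do not cover the comparison of two imperfect models.

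**The Challenge of Multiple Distributions.** The extension to more candidates is left open in [1]. A winner or a leaderboard refers to one distance, so a single kernel must support several comparisons at once.

**Our Results.** We measure cost against the best possible benchmark. Let $n$ be a sample size at which *any* test detects that a supporting kernel exists. Every procedure that finds and confirms a kernel is such a test. With $\rho$ a bound on density ratios, the worst-case costs are as follows.

| Hypothesis to be confirmed with one kernel | Density ratios | Observations |
|---|---|---|
| One comparison, direction learned | unrestricted | $\Theta(n)$ |
| $r$ prespecified comparisons | $4\le\rho\le\infty$ | $\Theta((n\min\{\rho,n\})^r)$ |
| Prespecified winner among $K\ge3$ | fixed $\rho\ge2$ | $\Theta(n^{3/2})$ |
| Prespecified ranking of $K=3L+1$ | fixed $\rho\ge2$ | $\Omega(n^{(K+2)/3})$ and $O(n^{K-1})$ |

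The upper bounds hold on any measurable space, without smoothness or dimension assumptions. The lower bounds hold on alphabets of constant size. In particular, under bounded density ratios, learned kernels match every distribution-free relative similarity test for every integral probability metric, up to a constant factor (Corollary 8). This property fails as soon as two comparisons must share a kernel.

## 2 Preliminaries

**Hypotheses and Supporting Kernels.** A *configuration* $\mathbf P=(\mathbb P_0,\dots,\mathbb P_K)$ consists of probability measures on a measurable space $\mathcal X$, with anchor $\mathbb U=\mathbb P_0$. Put $p_j=\mathbb P_j-\mathbb U$. Kernels are bounded, measurable and positive semidefinite. For a signed measure $\nu$, write $\nu f=\int f\,d\nu$ and $\|\nu\|_\kappa^2=\iint\kappa\,d\nu\,d\nu$. Thus $\|p_j\|_\kappa=\mathrm{MMD}(\mathbb U,\mathbb P_j;\kappa)$.

A *hypothesis* is a set $E$ of $r\ge1$ pairs $(i,j)$ with $1\le i<j\le K$. Every acyclic set of comparisons can be numbered in this way. A kernel *supports* $E$ if
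$$\|p_i\|_\kappa<\|p_j\|_\kappa\qquad\text{for all }(i,j)\in E.$$
Let $\mathcal N_E$ be the set of configurations with no supporting kernel. We call $E$ a *star* if all its pairs have the same first index. The *winner hypothesis* $\{(1,j):j\ge2\}$ is a star. The *ranking hypothesis* is $\{(j,j+1):j<K\}$.

**Detection and Certification.** Sample sizes are counted per distribution. A test $\psi\in[0,1]$ *detects* $\mathbf P$ with margin $\Delta$ if
$$E_{\mathbf P}\psi\ge\sup_{\mathbf P'\in\mathcal N_E}E_{\mathbf P'}\psi+\Delta .$$
A *certifier* either outputs a kernel or abstains. It has *level* $\alpha$ if, at every configuration, it outputs a kernel that fails to support $E$ with probability at most $\alpha$. Its *power* is the probability that it outputs a kernel. It is *two-phase* if it selects the kernel first and then tests it on independent data, at conditional level $\alpha$.

**Overlap.** A configuration has *overlap* $\rho\in[1,\infty]$ if $\mathbb P_i\le\rho\,\mathbb P_j$ for all $i,j$. The value $\rho=\infty$ imposes no restriction. A triple $(\mathbb U,\mathbb P,\mathbb Q)$ has *weak overlap* $\rho$ if $\mathbb P\le\rho(\mathbb U+\mathbb Q)$ and $\mathbb U\le\rho(\mathbb P+\mathbb Q)$. Throughout,
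$$s=n\min\{\rho,n\}.$$
Positive constants $c,C$ depend only on $K$, $\alpha$, $\Delta$ and a failure probability $\delta$.

**Feasible Vectors.** A tuple $v=(v_1,\dots,v_K)$ of vectors is *feasible* if some $A\succeq0$ satisfies $v_i^\top Av_i<v_j^\top Av_j$ for all $(i,j)\in E$. We then say that $A$ supports $v$. Linear images of infeasible tuples are infeasible. With $\mathbf 1_j$ the standard basis of $\mathbb R^K$, let
$$\Omega_E=\Big\{\sum_{(i,j)\in E}\lambda_{ij}(\mathbf 1_j-\mathbf 1_i):\lambda_{ij}\ge0\Big\}.$$

**Lemma 1.**

1. *$\mathbf P\in\mathcal N_E$ if and only if $(p_1,\dots,p_K)$ is infeasible in its linear span.*
2. *$v$ is infeasible if and only if $\sum_j\omega_jv_jv_j^\top\preceq0$ for some nonzero $\omega\in\Omega_E$.*
3. *For a star, $v$ is infeasible if and only if $v_j=tv_i$ for some $(i,j)\in E$ and $|t|\le1$.*

Hence a kernel that makes $\mathbb P$ closer than $\mathbb Q$ exists unless $\mathbb Q-\mathbb U=t(\mathbb P-\mathbb U)$ with $|t|\le1$. This makes the observation of [1] exact at the population level.

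## 3 Relative Similarity Testing with a Prespecified Hypothesis

Our main result converts any detection into a certification.

**Theorem 2.** *Fix a hypothesis $E$ with $r$ comparisons, a test $\psi$ that uses $n$ observations, and $\rho\in[1,\infty]$. There is a two-phase certifier of level $\alpha$ that uses at most $Cs^r$ observations and has power at least $1-\delta$ at every configuration of overlap $\rho$ that $\psi$ detects with margin $\Delta$.*

*For a star, $Cs^{3/2}$ observations also suffice. For $K=2$, weak overlap $\rho$ suffices.*

The level guarantee needs no overlap. Since $\mathcal N_{\{e\}}\subseteq\mathcal N_E$ for each $e\in E$, the theorem also confirms all the comparisons from $Cs$ observations if each may have its own kernel.

### 3.1 Phase I: Learning Features and Selecting the Kernel

Two kinds of robustness govern the problem. Measure the distance between tuples by $\max_j|v_j-v'_j|$, where $|\cdot|$ is the Euclidean norm.

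- $v$ is *$\varepsilon$-stable* if every tuple within distance $\varepsilon$ is feasible.
- $v$ is *$\eta$-certifiable* if one matrix supports every tuple within distance $\eta$.

We first extract a constant number of features whose means are stable.

**Lemma 3.** *In the setting of Theorem 2, one can compute $\Phi:\mathcal X\to\mathbb R^d$, with $d\le2K$ and $|\Phi|\le C\sqrt s$, such that with probability at least $1-\delta$,*
$$\sum_{j=0}^K\mathbb P_j|\Phi|^2\le\tfrac12\qquad\text{and}\qquad(p_1\Phi,\dots,p_K\Phi)\ \text{is }(c/\sqrt s)\text{-stable}.$$
*This takes $Cs$ observations for a star and $Cs^2$ observations in general.*

The exponents in Theorem 2 come from the passage from stability to certifiability.

**Lemma 4.** *Let $|v_j|\le1$ and $0<\varepsilon\le1$. If $v$ is $\varepsilon$-stable, then it is $c\varepsilon^r$-certifiable. For a star it is also $c\varepsilon^{3/2}$-certifiable.*

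Let $\eta$ be the radius supplied by these lemmas, and put $v_j=p_j\Phi$. Using $m$ fresh observations, form the empirical estimate $\tilde v$. Choose the first rational positive definite matrix $A$, in a fixed enumeration, that supports all tuples within $3\eta/4$ of $\tilde v$. Abstain if there is none. The selected kernel is
$$\kappa(x,y)=\Phi(x)^\top A\,\Phi(y).$$

### 3.2 Phase II: Testing the Hypothesis with the Selected Kernel

We use the empirical Bernstein inequality [12, Theorem 4]. For $m\ge2$ i.i.d. variables in $[-b,b]$ with unbiased sample variance $V$, the sample mean is, with probability at least $1-\alpha'$, within
$$\sqrt{\frac{2V\log(4/\alpha')}{m}}+\frac{14b\log(4/\alpha')}{3(m-1)}\tag{1}$$
of the true mean.

Let $b$ be the known bound on $|\Phi|$. On $m$ new observations, apply (1) to each coordinate of $\Phi$ under each distribution, with $\alpha'=\alpha/(d(K+1))$. Let $\hat\eta$ be the sum of these half-widths and $\hat v$ the new estimate of $v$. Output $\kappa$ if $A$ supports every tuple within $\hat\eta$ of $\hat v$.

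**Lemma 5.** *Phase II has conditional level $\alpha$. If $\sum_j\mathbb P_j|\Phi|^2\le1$, $v$ is $\eta$-certifiable with $\eta\le1$, and $m\ge C(\eta^{-2}+b/\eta)$, then a kernel is selected and output with probability at least $1-\delta$.*

## 4 Sample Size Comparison of Testing Procedures

**Comparison with arbitrary certifiers.** The costs above are not caused by data splitting or by our choice of Phase II.

**Theorem 6.** *In each case below, for all $n\ge C$, there is a configuration of overlap $\rho$ on at most $2K$ letters with two properties. Some test with $n$ observations detects it with margin $1/2$. Every certifier of level $1/10$ that has power at least $1/2$ there needs the stated number $m$ of observations.*

1. *For $E=\{(2i-1,2i):i\le r\}$, $K=2r$ and any $\rho\in[4,\infty]$: $m\ge cs^r$.*
2. *For the winner hypothesis with $K\ge3$ and $\rho=2$: $m\ge cn^{3/2}$.*
3. *For the ranking hypothesis with $K=3L+1$, $L\ge1$ and $\rho=2$: $m\ge cn^{L+1}$.*

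**Comparison with a learned direction.** Let $K=2$, and let Phase I choose the direction as well as the kernel, as in [1]. By Lemma 1, neither direction has a supporting kernel exactly on
$$\mathcal N_0=\{\mathbb P=\mathbb Q\}\cup\{\mathbb U=(\mathbb P+\mathbb Q)/2\}.$$
This is the set on which the AMD over all bounded kernels vanishes.

**Theorem 7.** *Let $\psi$ use $n$ observations. There is a two-phase certifier of level $\alpha$, with learned direction, that uses $Cn$ observations and has power at least $1-\delta$ at every triple where $E\psi\ge\sup_{\mathcal N_0}E\psi+\Delta$.*

Without overlap, certifying a prespecified direction can cost the square of its detection sample size. Certifying a learned direction costs only a constant multiple of its own.

## 5 Applications

**Matching Tests for Other Distances.** Let $D(\mathbb U,\mathbb P)=\sup_{f\in\mathcal F}|\mathbb Uf-\mathbb Pf|$ for any class $\mathcal F$ of bounded measurable functions.

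**Corollary 8.** *Suppose that a test of $D(\mathbb U,\mathbb Q)\le D(\mathbb U,\mathbb P)$ uses $n$ observations and has level $a$ over all triples. Then a two-phase test with $Cs$ observations certifies that $\mathbb P$ is closer, with probability at least $1-\delta$, at every triple of weak overlap $\rho$ where the original test has power at least $a+\Delta$. It has level $\alpha$ both for the selected kernel and for $D$.*

*Proof.* By Lemma 1, the null hypothesis for $D$ contains $\mathcal N_{\{(1,2)\}}$, so Theorem 2 applies. To keep the level for $D$, also run the original test on $C$ blocks in Phase I, and abstain unless its average exceeds $a+\Delta/2$. ∎

The benchmark $\mathbb U=\nu\mathbb P+(1-\nu)\mathbb Q$ of [1], with $\nu>1/2$, has weak overlap $2$ even when $\mathbb P$ and $\mathbb Q$ are mutually singular. The loss there is a constant factor.

**Producing Either Conclusion.** On $k$ letters, $n=O(\sqrt k/\epsilon^2+k^{2/3}/\epsilon^{4/3})$ observations suffice to test, with error at most $1/3$, whether one unknown law is a mixture of two others or is $\epsilon$-far in $\ell_1$ from all such mixtures [11, Theorem 3.2].

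Suppose that a triple has overlap $\rho$ and that each of its laws is $\epsilon$-far from all mixtures of the other two. On $\mathcal N_{\{(1,2)\}}$, either $\mathbb Q$ or $\mathbb U$ is such a mixture. Requiring two independent runs of the tester to reject therefore detects the triple with margin $4/9-1/3$. By Theorem 2 and symmetry, *either* direction can be certified from $O(\rho n)$ observations.

## 6 Conclusion

We have determined the worst-case cost of finding and confirming one kernel for $r$ prespecified comparisons. For a single comparison of overlapping distributions, learned kernels lose only a constant factor against any test. With several comparisons, sharing one kernel has a polynomial cost whose exponent depends on the structure of the hypothesis. The exact exponent for full rankings remains open.

## 7 Limitation Statement

Our Phase I is built from a given test and may return any bounded kernel. We do not analyze gradient training within a fixed architecture, and we do not optimize constants or running time. The exponent $3/2$ is proved sharp only for bounded $\rho$. The lower bounds concern finite-sample error control and worst-case configurations. Except in Corollary 8, a certified statement refers only to the selected kernel.

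## References

[1] Z. Zhou, L. Peng, X. Tian, F. Liu. Anchor-based maximum discrepancy for relative similarity testing. NeurIPS, 2025.

[2] W. Bounliphone, E. Belilovsky, M. Blaschko, I. Antonoglou, A. Gretton. A test of relative similarity for model selection in generative models. ICLR, 2016.

[3] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, D. Sutherland. Learning deep kernels for non-parametric two-sample tests. ICML, 2020.

[4] J. Kübler, W. Jitkrittum, B. Schölkopf, K. Muandet. A witness two-sample test. AISTATS, 2022.

[5] P. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. COLT, 2023.

[6] P. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. IEEE Trans. Inf. Theory, 2024.

[7] P. Gerber, T. Jiang, Y. Polyanskiy, R. Sun. Kernel-based tests for likelihood-free hypothesis testing. NeurIPS, 2023.

[8] G. Kumar, Y. Pote, J. Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.

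[9] J. Lim, M. Yamada, B. Schölkopf, W. Jitkrittum. Kernel Stein tests for multiple model comparison. NeurIPS, 2019.

[10] S. Aiyer, Y. Mansour, S. Moran, H. Shao. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324, 2026.

[11] M. Aliakbarpour, R. Kumar, R. Rubinfeld. Testing mixtures of discrete distributions. COLT, 2019. arXiv:1907.03190.

[12] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[13] J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. JMLR, 2024.

[14] S. Goldwasser, S. Micali. Probabilistic encryption. J. Comput. Syst. Sci., 1984.

[15] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

[16] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

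[17] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[18] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.

[19] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. J. Comput. Syst. Sci., 2002.

[20] R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc., 1966.

[21] J. Sturm. Error bounds for linear matrix inequalities. SIAM J. Optim., 2000.

# Appendix

## A Detailed Proofs

In each proof, the failure probabilities add up to at most $\delta$ times a number that depends only on $K$. Rescaling $\delta$ gives the stated results.

### A.1 Detailed Proof of Lemma 1

1. Bounded functions separate signed measures. So every linear functional on the span of the $p_j$ is integration of a bounded function. Every positive semidefinite form on this span is a sum of squares of such functionals, and thus comes from a kernel. Conversely, every kernel defines such a form.

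2. If $A$ supports $v$, then $\sum_j\omega_jv_j^\top Av_j>0$ for every nonzero $\omega\in\Omega_E$. If $v$ is infeasible, apply the minimax theorem to trace-one matrices $A\succeq0$ and probability vectors $\lambda$ on $E$. It gives $\lambda$ with $\sum\lambda_{ij}(v_jv_j^\top-v_iv_i^\top)\preceq0$. The resulting $\omega$ is nonzero because
$$\sum_jj\,\omega_j\ge\sum\lambda_{ij}.\tag{2}$$

3. The relation $v_j=tv_i$ with $|t|\le1$ rules out support. Suppose that no such relation holds. If $v_i=0$, take $A=I$. Otherwise let $\Pi$ project onto $v_i$, and take $A=\Pi+\Lambda(I-\Pi)$ with $\Lambda$ large. ∎

### A.2 Extracting a Witness from a Test

We start with a two-sample tool.

**Lemma 9.** *Let $\phi\in[0,1]$ be a function of $n$ points and an independent auxiliary variable $W$. For laws $\mathbb A,\mathbb B$, let $D$ be the mean of $\phi$ under $\mathbb A^n$ minus its mean under $\mathbb B^n$.*

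*(a) From $2n$ draws of each law and one copy of $W$, one can compute $f$ with $|f|\le n$, $E(\mathbb A+\mathbb B)f^2\le16n$ and $E(\mathbb A-\mathbb B)f=D$.*

*(b) From $Cn$ draws and $C$ copies of $W$, one can compute $f$ with $|f|\le Cn$ and $E(\mathbb A+\mathbb B)f^2\le Cn$. If $D\ge\Delta$, then $(\mathbb A-\mathbb B)f\ge1$ with probability at least $1-\delta$.*

*Proof.* Let $N\ge2n$ be even and put $\beta=n/N$. For a sample $S$, let $F(S)$ be the average of $\phi$ over ordered $n$-tuples of distinct indices, with $W$ fixed.

Suppose that $|S|=N$, and let $I$ be a uniformly random such tuple. Then
$$F(S)-F(S\setminus j)=\beta\big(E[\phi\mid j\in I]-E[\phi\mid j\notin I]\big)=\frac{\mathrm{Cov}(\phi,\mathbb I[j\in I])}{1-\beta}.$$
The covariance matrix of the indicators has norm $\beta(N-n)/(N-1)\le\beta$, and $\mathrm{Var}\,\phi\le1/4$. By Cauchy–Schwarz,
$$|F(S)-F(S\setminus j)|\le\beta,\qquad\sum_j\big(F(S)-F(S\setminus j)\big)^2\le\beta.\tag{3}$$

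Draw $X_1,\dots,X_N\sim\mathbb A$ and $Y_1,\dots,Y_N\sim\mathbb B$. Define
$$F_i=F(X_{\le i},Y_{>i}),\qquad f_i(x)=F(X_{<i},x,Y_{>i})-F(X_{<i},Y_{>i}),\qquad d_i=(\mathbb A-\mathbb B)f_i.$$
Then $F_i-F_{i-1}=f_i(X_i)-f_i(Y_i)$, and $f_i$ is independent of $(X_i,Y_i)$. By (3) and exchangeability within each sample, $E\,\mathbb Af_i^2\le\beta/i$ and $E\,\mathbb Bf_i^2\le\beta/(N-i+1)$. Therefore
$$\sum_i|f_i|\le n,\qquad\sum_i\big(E(\mathbb A+\mathbb B)f_i^2\big)^{1/2}\le4\sqrt n,\qquad\sum_iEd_i=D.\tag{4}$$
Part (a) follows from Minkowski's inequality with $f=\sum_if_i$.

For (b), take $N=O(n)$ with $3\sqrt\beta\le\Delta/8$, and put $h=N/2$. We may assume $E(F_h-F_0)\ge\Delta/2$. Otherwise reverse the order, exchange the laws and replace $\phi$ by $1-\phi$, which leaves $\sum_i|d_i|$ unchanged.

Let $\tau$ be the largest $k\le h$ with $\sum_{i\le k}|d_i|\le\Delta/8$. The event $\{\tau\ge i\}$ is determined by $(W,Y,X_{<i})$, so
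$$E\sum_{i\le\tau}\big(f_i(X_i)-\mathbb Af_i\big)=0.$$
The variables $\xi_i=f_i(Y_i)-\mathbb Bf_i$ are martingale differences for *decreasing* $i$, and $\sum_{i\le h}E\xi_i^2\le\beta$. Write $\sum_{i\le\tau}\xi_i=\sum_{i\le h}\xi_i-\sum_{\tau<i\le h}\xi_i$. Doob's $L^2$ inequality then gives $E|\sum_{i\le\tau}\xi_i|\le3\sqrt\beta$. Hence
$$\Delta/2\le\Pr(\tau<h)+E(F_\tau-F_0)\le\Pr(\tau<h)+\Delta/4 .$$
So $\sum_i|d_i|>\Delta/8$ with probability at least $\Delta/4$.

Pool the functions from $C$ independent repetitions, so that this holds with probability at least $1-\delta/2$. Estimate every $d_i$ by its empirical version $\hat d_i$ on $Cn$ fresh draws. By (4) and Markov's inequality, $\sum_i|\hat d_i-d_i|\le\Delta/32$ with probability at least $1-\delta/2$. On both events, $\sum_i\mathrm{sgn}(\hat d_i)d_i\ge\Delta/16$. Take $f=(16/\Delta)\sum_i\mathrm{sgn}(\hat d_i)f_i$. Its size bounds follow from (4). ∎

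### A.3 Detailed Proof of Lemma 3 for Stars

Fix one comparison of the star, saying that $\mathbb P$ is closer than $\mathbb Q$. Put $p=\mathbb P-\mathbb U$, $q=\mathbb Q-\mathbb U$, $\mathbb S=\sum_j\mathbb P_j$ and $\|f\|^2=\mathbb Sf^2$. We must separate $q$ from $tp$ for all $t\in[-1,1]$ at once. A union bound over $t$ would lose a logarithm, so we locate the relevant $t$ adaptively.

**Step 1: one witness for each $t$.** Define
$$(\mathbb A_t,\mathbb B_t)=\begin{cases}\big(\mathbb Q,\ (1-t)\mathbb U+t\mathbb P\big),&t\ge0,\\ \big(\mathbb U,\ (\mathbb Q-t\mathbb P)/(1-t)\big),&t<0.\end{cases}$$
Replacing the law $\mathbb A_t$ by $\mathbb B_t$ produces a configuration in $\mathcal N_E$. The difference $\mathbb A_t-\mathbb B_t$ equals $q-tp$ in the first case and $-(q-tp)/(1-t)$ in the second.

Overlap gives $\mathbb S\le C\rho(\mathbb A_t+\mathbb B_t)$. So does weak overlap when $K=2$, because $2(\mathbb A_t+\mathbb B_t)$ dominates $\mathbb U+\mathbb Q$ for $t\le1/2$ and $\mathbb P+\mathbb Q$ for $t\ge1/2$.

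Apply Lemma 9(b) to $\psi$, with the samples from the other laws as $W$, and multiply the witness by $8$ or $-16$. From one *batch* of $Cn$ observations, reused for all $t$, we obtain functions $|f_t|\le Cn$. For each fixed $t$, with probability at least $1-2\delta$,
$$(q-tp)f_t\ge8,\qquad\|f_t\|^2\le\sigma^2:=Cs.\tag{5}$$

**Step 2: measuring the slopes $pf_t$.** For $j\ge0$, let $T_j=2^{-j}\mathbb Z\cap[-1,1]$ and $u_j=4^j/\sigma^2$. The *candidates at level $j$* are the functions $\pm2^jf_t/\sigma^2$ with $t\in T_j$, clipped to $[-1,1]$.

For a candidate $h$, estimate the score $ph-\|h\|^2$ on $N$ validation observations. The estimate has variance at most $4\|h\|^2/N$. Say that $h$ *passes* if the estimate is at least $u_j$. No level with $u_j>2$ can pass, so only finitely many levels matter. We need two facts.

(i) With probability at least $1-C\sigma^2/N$, every passing candidate at every level $j$ satisfies
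$$ph\ge(u_j+\|h\|^2)/2.\tag{6}$$
Indeed, a candidate that violates (6) passes only after a deviation of at least $(u_j+\|h\|^2)/2$. By Chebyshev's inequality, this has probability at most $4/(Nu_j)$. Level $j$ has at most $6\cdot2^j$ candidates, so the bounds are summable.

(ii) Fix $j$ and $t\in T_j$. If $\|f_t\|\le\sigma$ and $|pf_t|\ge2^{j+2}$, then level $j$ has a passing candidate with probability at least $1-4\sigma^2/N$. Indeed, clipping changes a number $x$ by at most $x^2$. So the candidate with the correct sign has $ph\ge3u_j$ and $\|h\|^2\le u_j$, and Chebyshev's inequality applies.

**Step 3: choosing $t$.** Take independent batches $0,1,\dots,B$, where $B=\lceil1/\delta\rceil$, each with its own validation sample. Choose $N=Cs$ so large that (i) holds in all batches with probability at least $1-\delta$.

Let $J_b$ be the highest passing level in batch $b$, or $-1$ if there is none. Put $J=\max_{b\ge1}J_b$. The $J_b$ are i.i.d., so $\Pr(J_0>J)\le\delta$.

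If $J=-1$, set $g=0$ and $t=0$. Otherwise take a passing candidate $h$ of level $J$ from a batch $b\ge1$. By (6), a fresh estimate $\widehat{ph}$ from $Cs$ observations is within a factor $2$ of $ph$ with probability at least $1-\delta$. Put
$$g=2^Jh/\max\{\widehat{ph},\,u_J/4\}.$$
Then $|g|\le4\sigma^2$ always. On the above events, (6) gives $pg\ge2^{J-1}$ and $\|g\|\le4\sigma$.

With $Cs$ more observations, estimate $pg$ and $qg$ to within $1/64$, with probability at least $1-\delta$. Let $t\in T_{J+1}$ minimize the resulting estimate of $G(t)=|(q-tp)g|$. For every $y\in[-1,1]$,
$$|y-t|\,pg\le G(y)+G(t)\le2G(y)+2^{-J-1}pg+\tfrac1{16}.\tag{7}$$

**Step 4: separation.** Let $f=f_t$ be taken from batch $0$, which is independent of $(J,t)$. Except with probability $O(\delta)$, (5) holds, the implication in (ii) holds at level $J+1$, and $J_0\le J$. Then $|pf|<2^{J+3}$. By (5) and (7),
$$(q-yp)f\ge8-2^{J+3}|y-t|\ge3-32\,G(y)\qquad\text{for all }|y|\le1.$$
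The outer inequality also holds when $J=-1$. Thus the vector $(q-yp)(f,g)\in\mathbb R^2$ has length at least $1/11$ for all $|y|\le1$.

Concatenate the pairs $(f,g)$ over all comparisons of the star. By Lemma 1(3), the resulting tuple of means is $1/23$-stable. Dividing the features by $C\sigma$ proves the claim. ∎

### A.4 Detailed Proof of Lemma 3 for General Hypotheses

Here a null configuration need not be obtainable by mixing the given laws. We instead learn a surrogate configuration that the test also detects.

**Step 1: labeled data.** Repeating $\psi$ gives a test $\psi^*$ with $Cn$ observations. Its mean is at least $1-\delta/2$ at $\mathbf P$ and at most $1/4$ on $\mathcal N_E$.

Put $k=K+1$ and $\mathbb M=k^{-1}\sum_j\mathbb P_j$. In this subsection, $\|\cdot\|$ is the norm of $L^2(\mathbb M)$. Let $\mathbb A$ be the law of $(X,Y)$, where $Y$ is a uniform label and $X\sim\mathbb P_Y$. The conditional law $\pi(x)$ of the label lies in the convex set
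$$\Sigma=\Big\{u\in\mathbb R^k:\sum_ju_j=1,\ u_j\ge\tfrac1{k\rho}\Big\}.$$
For $u:\mathcal X\to\Sigma$, let $\mathbb B_u$ be the law of $X\sim\mathbb M$ with a label drawn from $u(X)$. We can sample from $\mathbb B_u$.

Let $\phi$ take $Cn$ labeled examples and apply $\psi^*$ to the first examples of each label. It returns $0$ if some label has too few examples. Write $\Gamma$ for its mean. For $C$ large, $\Gamma(\mathbb A)\ge1-\delta$.

**Step 2: two updates.** Let $V_u$ be the span of the coordinates of $u$ in $L^2(\mathbb M)$, with orthogonal projection $\Pi_u$. Put
$$L(u)=\mathbb M|u-\pi|^2\le2,\qquad G(u)=\sum_j\|\Pi_u(\pi_j-u_j)\|^2.$$
Let $\zeta>0$ be a small constant, $\lambda=\zeta/s$ and $T=\lceil s/\zeta^2\rceil$. Apart from sample counts, the constants in Steps 2–4 do not depend on $\zeta$.

*Witness update.* Apply Lemma 9(a) to $\phi$, $\mathbb A$ and $\mathbb B_u$, and regard the result as a map $f:\mathcal X\to\mathbb R^k$. We have $\mathbb M|f|^2\le Cn^2$, and $\mathbb M|f|^2\le k\rho\,\mathbb Af^2$ when $\rho<\infty$. So $E\,\mathbb M|f|^2\le Cs$. Let $u'$ be the pointwise projection of $u+\lambda f$ onto $\Sigma$. Then
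$$EL(u')\le L(u)-2\lambda\big(\Gamma(\mathbb A)-\Gamma(\mathbb B_u)\big)+C\lambda^2s.$$

*Regression update.* We use the following result of Forster and Warmuth [19]. For any law of bounded covariates in $\mathbb R^k$ and responses in $[-1,1]$, their predictor, trained on $T$ examples, has expected square loss within $O(k/T)$ of the best linear predictor. The implied constant is absolute. Apply it to each label indicator with covariates $u(X)$, and project the predictions onto $\Sigma$. By Pythagoras' theorem,
$$EL(u')\le L(u)-G(u)+C/T.$$

Start from the uniform vector and perform $T$ updates. Choose the type of each by a fair coin, and use fresh data each time. This takes $Cs^2$ observations. Let $u$ be a uniformly chosen one of the first $T$ iterates. Telescoping gives
$$E\Big[\lambda\big(1-\Gamma(\mathbb B_u)\big)+\tfrac12G(u)\Big]\le\lambda\delta+C\lambda\zeta\le2\lambda\delta$$
for small $\zeta$. So with probability at least $1-12\delta$,
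$$\Gamma(\mathbb B_u)\ge3/4,\qquad G(u)\le\lambda.\tag{8}$$

**Step 3: the surrogate and the features.** Assume (8). The space $V_u$ contains the constants, so $m_j=\mathbb Mu_j$ is within $\sqrt\lambda$ of $1/k$. Put $z_j=u_j/m_j$ and $\mathbb Q_j=z_j\mathbb M$. For small $\zeta$, we have $1/(2\rho)\le z_j\le2k$.

The $\mathbb Q_j$ are the conditional laws of $\mathbb B_u$ given the label. Hence $\psi^*$ has mean at least $3/4$ at $\mathbf Q=(\mathbb Q_0,\dots,\mathbb Q_K)$. Since $\mathbb P_j=k\pi_j\mathbb M$, (8) also gives
$$|\mathbb P_jf-\mathbb Q_jf|\le C\sqrt\lambda\,\|f\|\qquad(f\in V_u).\tag{9}$$

Let $H=\mathbb Muu^\top$. Its empirical version $\hat H$ from $Cs^2$ fresh observations satisfies $\|\hat H-H\|_{\rm op}\le\lambda$ with probability at least $1-\delta$. Define
$$\Phi=(\hat H+\lambda I)^{-1/2}u,\qquad R:\mathbb R^k\to V_u,\quad Ra=a^\top\Phi .$$
Then $|\Phi|\le\lambda^{-1/2}$ always. On the above event, $\mathbb M\Phi\Phi^\top\preceq I$, so $\|R\|_{\rm op}\le1$. For $f=a^\top u$,
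$$f-RR^*f=R(\hat H+\lambda I)^{-1/2}(\hat H+\lambda I-H)a,$$
which has norm at most $2\sqrt\lambda\,|a|$. Apply this to $f=z_j-z_0$, for which $|a|\le C$ and $R^*f=(\mathbb Q_j-\mathbb Q_0)\Phi$. Together with (9), it yields
$$\|R(p_j\Phi)-(z_j-z_0)\|\le C\sqrt\lambda.\tag{10}$$

**Step 4: stability.** Suppose that an infeasible tuple $w$ lies within $\sqrt\lambda$ of $(p_j\Phi)_j$. Put
$$h_0=0,\qquad h_j=Rw_j-\mathbb M(Rw_j)-(z_j-z_0),\qquad h=\sum_j|h_j|.$$
Then $\mathbb Mh_j=0$, and $\|h\|\le C\sqrt\lambda$ by (10). The measures
$$\mathbb Q'_j=\frac{z_j+h_j+h}{1+\mathbb Mh}\,\mathbb M$$
are probability measures. The tuple $(\mathbb Q'_j-\mathbb Q'_0)_j$ is a linear image of $w$, so $\mathbf Q'\in\mathcal N_E$.

The density of $\mathbb Q'_j-\mathbb Q_j$ has norm at most $C\sqrt\lambda$. Thus $\mathrm{TV}(\mathbb Q'_j,\mathbb Q_j)\le C\sqrt\lambda$ and $\chi^2(\mathbb Q'_j\|\mathbb Q_j)\le C\rho\lambda$. By subadditivity of total variation and Pinsker's inequality, the means of $\psi^*$ at $\mathbf Q$ and $\mathbf Q'$ differ by at most
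$$C\sqrt\lambda\,\min\{n,\sqrt{n\rho}\}=C\sqrt\zeta.$$
For small $\zeta$ this is below $1/2$, a contradiction. So $(p_j\Phi)_j$ is $\sqrt\lambda$-stable. Dividing $\Phi$ by $2k$ completes the proof. ∎

### A.5 Detailed Proof of Lemma 4

**Step 1: repairing an approximate obstruction.** Suppose that $w$ is $\varepsilon/2$-stable, $|w_j|\le2$, and
$$\sum_j\omega_jw_jw_j^\top\preceq\tau I,\qquad\omega\in\Omega_E,\qquad\max_j\omega_j\ge K^{-2}.\tag{11}$$
List the positive entries of $\omega$ as $\omega_{(1)}\ge\dots\ge\omega_{(q)}$, and put $\omega_{(q+1)}=0$. Only the second index of a pair in $E$ can have a positive entry, so $q\le r$. We claim that
$$\tau+\omega_{(k+1)}\ge c\varepsilon^2\,(\tau+\omega_{(k)})\qquad(1\le k\le q).\tag{12}$$

Decompose the flow that defines $\omega$ into paths. This writes $\omega$ as a nonnegative combination of vectors $\mathbf 1_j-\mathbf 1_i\in\Omega_E$ with $\omega_i<0<\omega_j$. Keep only the terms whose $j$ carries one of the $k$ largest entries. The result is a nonzero $\omega'\in\Omega_E$ with
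$$\sum_j\omega'_jw_jw_j^\top\preceq\tau'I,\qquad\tau'=\tau+4K\omega_{(k+1)}.$$

Let $Y$ and $X$ have columns $|\omega'_j|^{1/2}w_j$ for the positive and negative entries respectively. Then $YY^\top\preceq XX^\top+\tau'I$. Douglas's lemma [20] states that $YY^\top\preceq ZZ^\top$ implies $Y=ZW$ with $\|W\|_{\rm op}\le1$. Hence $Y=XW_1+\sqrt{\tau'}\,W_2$ for contractions $W_1,W_2$.

Replacing $Y$ by $XW_1$ moves each $w_j$ by at most $(\tau'/\omega_{(k)})^{1/2}$. By Lemma 1(2), the new tuple is infeasible. Stability gives $\tau'\ge\varepsilon^2\omega_{(k)}/4$, which implies (12). Multiplying over $k$ gives
$$\tau\ge c\varepsilon^{2q}.\tag{13}$$

We will also *merge* a positive entry $j'$ into a positive entry $j$. This replaces $(\omega_j,\omega_{j'})$ by $(\omega_j+\omega_{j'},0)$ and multiplies $w_j$ by $(1+\omega_{j'}/\omega_j)^{-1/2}$. It preserves the matrix inequality in (11).

**Step 2: duality.** Suppose that $v$ is not $\eta$-certifiable, where $\eta\le\varepsilon/4$. We bound $\eta$ from below. Put $\theta=\varepsilon/(8K)$. By the minimax theorem, some convex combination of the matrices
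$$yy^\top-xx^\top,\qquad|x-v_i|\le\eta,\quad|y-v_j|\le\eta,\quad(i,j)\in E,\tag{14}$$
is negative semidefinite.

**Step 3: no index occurs both first and second in pairs of $E$.** Let $w_j$ be the weighted mean of the perturbed copies of $v_j$ in this combination, or $v_j$ if there are none. Their covariance lies between $0$ and $\eta^2I$. By (2), condition (11) holds with $\tau=\eta^2$. So (13) gives $\eta\ge c\varepsilon^r$.

For a star, first merge all positive entries below $\theta\omega_{(1)}$ into the largest entry. The weights stay in $\Omega_E$, and $w$ moves by at most $\varepsilon/8$. Now (12) with $k=q$ gives $\eta^2\ge c\varepsilon^2\theta$. Thus $\eta\ge c\varepsilon^{3/2}$.

**Step 4: $E$ contains a path of length two.** Each matrix in (14) dominates
$$(1-\theta)v_jv_j^\top-(1+\theta)v_iv_i^\top-(3\eta^2/\theta)I.$$
Put $\chi=(1-\theta)/(1+\theta)$ and $w_j=\chi^{j/2}v_j$, so that $|w_j-v_j|\le\varepsilon/8$. Since $j>i$, the first two terms together dominate $(1+\theta)\chi^{-i}(w_jw_j^\top-w_iw_i^\top)$. Therefore (11) holds with $\tau=3\eta^2/\theta$. It suffices to show that $\tau\ge c\varepsilon^{2r-1}$.

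If $q\le r-1$, this follows from (13). If $q=r$, the second indices of $E$ are distinct and all have positive entries. So $E$ is a forest directed away from its roots, and
$$\omega=\sum_{\omega_l>0}\omega_l(\mathbf 1_l-\mathbf 1_{\mathrm{root}(l)}).$$
Some tree contains two positive entries $\omega_j\ge\omega_{j'}$.

- If $\omega_{j'}\ge\theta\omega_j$, one of the inequalities (12) holds with $\theta$ in place of $c\varepsilon^2$. Their product gives the required bound.
- Otherwise merge $j'$ into $j$. The weights stay in $\Omega_E$, the tuple moves by at most $\theta$, and (13) applies with $q=r-1$. ∎

### A.6 Detailed Proofs of Lemma 5 and Theorem 2

By (1) and a union bound, $v$ lies within $\hat\eta$ of $\hat v$ with conditional probability at least $1-\alpha$. On this event, any kernel that is output supports $E$. This proves the level.

For the power, the errors of $\tilde v$ and $\hat v$, and the radius $\hat\eta$, all have expectation at most $C(m^{-1/2}+b/m)$. So all three are at most $\eta/4$ with probability at least $1-\delta$.

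On this event, some matrix supports the closed ball of radius $3\eta/4$ around $\tilde v$. By compactness this is an open condition on the matrix, so a rational positive definite choice exists. The chosen matrix supports the ball of radius $\eta/2$ around $v$, which contains the Phase II region. This proves Lemma 5.

In Lemma 3, the second-moment bound implies $|p_j\Phi|\le1$. Lemma 4 then gives $\eta=cs^{-r/2}$, and also $\eta=cs^{-3/4}$ for a star. Since $b\le C\sqrt s\le C/\eta$, Lemma 5 needs $C\eta^{-2}$ observations. Learning $\Phi$ costs $Cs$ for a star and $Cs^2\le Cs^r$ otherwise. This proves Theorem 2. ∎

### A.7 Detailed Proof of Theorem 6

All three parts use the following two observations.

*Detection.* Suppose that a letter has probability $\pi$ under one law of $\mathbf P$, and choose a tolerance $t$ with $nt^2\ge C(\pi+t)$. Check whether its empirical frequency is within $t/2$ of $\pi$. By Chebyshev's inequality, the check passes with probability close to $1$ at $\mathbf P$. It passes with probability close to $0$ if the true probability differs from $\pi$ by at least $t$. So $\mathbf P$ is detected with margin $1/2$ if all configurations within such tolerances are feasible.

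*Certification.* Let $\mathbf P^\pm$ differ from $\mathbf P$ in one law, with $\chi^2$-divergence at most $C\eta^2$. Suppose that no kernel supports $E$ at all three configurations. Every output is then wrong for one of them. The power at $\mathbf P$ is therefore at most $3/10+C\eta\sqrt m$, which forces $m\ge c\eta^{-2}$.

Below, $\|\cdot\|$ is the seminorm of a kernel assumed to support all three configurations, and $C_1$ is a large constant.

**Part 1.** Use the alphabet $\{0,\pm1,\dots,\pm r\}$. Let $\mathbb L_\mu$ put mass $1-\mu$ on $0$ and spread the rest uniformly. With $\delta_i$ the point mass at $i$, put $e_0=0$ and $e_i=(\delta_i-\delta_{-i})/(8r)$. Set
$$\mu=\max\{1/\rho,\ C_1^2/n\},\qquad\varepsilon=C_1\sqrt{\mu/n}.$$
For large $n$, we have $\varepsilon\le\mu\le1/4$ and $\varepsilon^2\le C/s$. Define
$$\mathbb U=\mathbb L_\mu,\qquad\mathbb P_{2i-1}=\mathbb L_{1/2}+e_{i-1},\qquad\mathbb P_{2i}=\mathbb L_\mu+\varepsilon e_i.$$
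All density ratios are at most $1/\mu\le\rho$.

For each $i$, the vectors $p_1,p_3,\dots,p_{2i-1},p_{2i}/\varepsilon$ are linearly independent, with least singular value at least $c$. They stay independent if the nonzero letters change by $c\varepsilon$ under $\mathbb U$ and the even-numbered laws, and by $c$ under the odd-numbered laws. These tolerances are admissible for large $C_1$ and $n$.

This independence implies feasibility. For $i=1,\dots,r$ in turn, add a large multiple of the square of a functional that vanishes on $p_1,p_3,\dots,p_{2i-1}$ but not on $p_{2i}$. This secures comparison $i$ and preserves the earlier ones. So $\mathbf P$ is detected.

Support at $\mathbf P$ gives $\|p_1\|<\varepsilon\|e_1\|$ and $\|p_1+e_i\|<\varepsilon\|e_{i+1}\|$. By induction, $\|e_{i+1}\|\ge\|e_i\|/(2\varepsilon)$. Let $\mathbf P^\pm$ replace $\mathbb P_1$ by $\mathbb P_1\pm\eta e_r$, where $\eta=(2\varepsilon)^r$. Support at both gives
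$$\eta\|e_r\|\le\max_\pm\|p_1\pm\eta e_r\|<\varepsilon\|e_1\|\le\eta\|e_r\|,$$
a contradiction. Hence $m\ge c\varepsilon^{-2r}\ge cs^r$.

For Parts 2 and 3, let $\mathbb U$ be uniform on $d+1$ letters. Identify $\mathbb R^d$ with the signed measures of total mass zero through a small constant multiple of an isometry. All laws below then have overlap $2$. Put $\varepsilon=C_1/\sqrt n$. Detection follows once the tuple is shown to be $c\varepsilon$-stable, with $c$ independent of $C_1$.

**Part 2.** Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take
$$p_1=e_1,\qquad p_2=(1+\varepsilon)e_1,\qquad p_j=\varepsilon e_2\quad(j\ge3).$$
By Lemma 1(3), this tuple is $\varepsilon/3$-stable. Replace $p_1$ by $e_1\pm\eta e_2$. Averaging the two comparisons with $p_2$ gives
$$\|e_1\|^2+\eta^2\|e_2\|^2<(1+3\varepsilon)\|e_1\|^2.$$
Support at $\mathbf P$ gives $\|e_1\|<\varepsilon\|e_2\|$. These inequalities are incompatible for $\eta^2=3\varepsilon^3$. Hence $m\ge cn^{3/2}$.

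**Part 3.** Let $a_1,\dots,a_L,z_0,\dots,z_L$ be an orthonormal basis of $\mathbb R^{2L+1}$. Put $b_0=\varepsilon z_0$ and $b_l=a_l+\varepsilon z_l$. From closest to farthest, the tuple is
$$a_1,b_0,z_0,\quad a_2,b_1,z_1,\quad\dots,\quad a_L,b_{L-1},z_{L-1},\quad b_L.$$

Suppose that $\|z_{l-1}\|\ge2\|b_{l-1}\|$, as is the case for $l=1$. The ranking gives $\|b_l\|>2\|a_l\|$. Hence
$$\|z_l\|\ge\frac{\|b_l\|}{2\varepsilon}\ge\frac{\|z_{l-1}\|}{2\varepsilon},$$
and the induction continues when $\varepsilon\le1/4$. So $\|b_0\|\le(2\varepsilon)^{L+1}\|z_L\|$.

Replace only the first vector by $a_1\pm\eta z_L$. Support at both requires $\eta\|z_L\|<\|b_0\|$, which fails for $\eta=(2\varepsilon)^{L+1}$. This gives $m\ge cn^{L+1}$.

It remains to prove stability. Perturb the listed vectors by at most $c\varepsilon$, keeping their names, and suppose that the result is infeasible. Lemma 1(2) gives weights $\omega\ne0$ with
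$$\sum_x\omega(x)f(x)^2\le0\qquad\text{for every linear functional }f.\tag{15}$$
The weights sum to zero, and their sum over each final segment of the list is nonnegative. Put $\omega(z_L)=0$.

For $l\ge1$, name the pair $\{a_l,b_l\}$ as $\{x_l,y_l\}$, with $\omega(x_l)\le\omega(y_l)$. Put $y_0=b_0$ and $x_0=0$. The vectors $x_1,\dots,x_L,z_0,\dots,z_L$ form a nearly orthonormal basis. Denote its dual basis by stars. For small $c$, each coordinate of $y_l$ is within $\varepsilon/4$ of that of $x_l\pm\varepsilon z_l$, for the appropriate sign. Let
$$\beta=\max\{0,-\omega(y_0),\dots,-\omega(y_L)\}.$$

Taking $f=z_l^*$ in (15) gives $\omega(z_l)\le C\varepsilon^2\beta$. For $l\ge1$, choose $|\theta|\le1/3$ such that $f=x_l^*+\theta z_l^*$ has $f(y_l)=1$. Then (15) gives
$$\omega(a_l)+\omega(b_l)+\theta^2\omega(z_l)\le C\varepsilon^2\beta.$$
Adding $1-\theta^2$ times the previous bound, we obtain
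$$\omega(a_l)+\omega(b_l)+\omega(z_l)\le C\varepsilon^2\beta.$$

Suppose that $\beta=-\omega(y_l)>0$. Then $\omega(b_l)\le-\beta$. Consider the final segment that starts at $a_{l+1}$, or at $b_L$ if $l=L$. It consists of $b_l$, $z_l$ and all listed vectors with subscript above $l$. Its weight is at most $-\beta+C\varepsilon^2\beta<0$, a contradiction. So every $\omega(y_l)$ is nonnegative.

Now, whenever $\omega(z_l)\ge0$, inequality (15) with $f=z_l^*$ forces $\omega(z_l)=\omega(y_l)=0$. All weights with subscript $l$ are then nonpositive. This applies to $l=L$. If it applies to all subscripts from $l$ upward, the final segment starting at $z_{l-1}$ gives $\omega(z_{l-1})\ge0$. By downward induction, all weights are nonpositive. They sum to zero, so $\omega=0$, a contradiction. ∎

### A.8 Detailed Proof of Theorem 7

Put $a=\mathbb U-(\mathbb P+\mathbb Q)/2$ and $b=\mathbb P-\mathbb Q$. For $\kappa(x,y)=f(x)f(y)$,
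$$\|\mathbb Q-\mathbb U\|_\kappa^2-\|\mathbb P-\mathbb U\|_\kappa^2=2(af)(bf).$$
Replacing $\mathbb U$ by $(\mathbb P+\mathbb Q)/2$, or $\mathbb P$ by $\mathbb Q$, gives a triple in $\mathcal N_0$. Lemma 9(b) thus yields $|f_1|,|f_2|\le\Lambda:=Cn$ such that, with probability at least $1-4\delta$,
$$af_1\ge1,\quad(\mathbb U+\mathbb P+\mathbb Q)f_1^2\le\Lambda,\qquad bf_2\ge1,\quad(\mathbb P+\mathbb Q)f_2^2\le\Lambda.$$

The quantity $V=\mathbb Uf_2^2/\Lambda$ may be large. To compensate, let $f_3=f_2^2/\Lambda$. It satisfies $f_3^2\le f_2^2$ and $af_3\ge V-1/2$.

Take $f=\sum_{i=1}^3\xi_if_i$, with $\xi_i$ independent and uniform on $[-1,1]$. Then
$$|f|\le3\Lambda,\qquad(\mathbb P+\mathbb Q)f^2\le9\Lambda,\qquad\mathbb Uf^2\le3\Lambda(1+2V).$$
Conditioning on all but one coefficient shows that, with probability at least $1-2\delta$,
$$|bf|\ge\delta,\qquad|af|\ge\delta\max\{1,V-1/2\}.$$

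With $m\ge\Lambda$ observations, the expected estimation error and half-width (1) are at most $C\sqrt{\Lambda/m}$ for $bf$, and at most $C\sqrt{\Lambda(1+V)/m}$ for $af$. For $m=Cn$, they are therefore below a quarter of $|bf|$ and $|af|$ respectively, with probability at least $1-\delta$.

Phase I chooses the direction from the sign of the estimated product on one such sample. Phase II forms intervals for $af$ and $bf$, with joint coverage $1-\alpha$, on another. It outputs the kernel if both intervals exclude zero and their signs confirm the direction. This has level $\alpha$ and the stated power. ∎

## B Relevant Work

Relative similarity testing with MMD was introduced in [2], and comparisons of several models under a given kernel are studied in [9]. The contrast between prespecified and learned hypotheses, the two-phase design for this problem, and the question about multiple distributions come from [1]. Ranking under a fixed metric is studied in [10].

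The closest published optimality theorem is that of Gerber, Han and Polyanskiy [5]. They show that trained classifiers attain optimal or nearly optimal rates for goodness-of-fit, two-sample and likelihood-free testing over discrete, smooth and Gaussian classes. They also track the dependence on the error probability, which we keep fixed. In likelihood-free testing [6, 8], the anchor equals one of the candidates, and [7] allows it to be their mixture. We assume neither structure. Mixture testing on finite alphabets is treated in [11]. Learned kernels and witnesses for two-sample testing appear in [3, 4].

Several proof ideas are borrowed. Lemma 9 combines the hybrid argument [14], the stability of bagging [13], from which inequality (3) comes, and forward and backward martingales in the spirit of [15]. It serves as a tool here, and we claim no novelty for its two-sample consequences. The iteration in Appendix A.4 follows outcome indistinguishability [16] and the alternation between boosting and recalibration in [17]. Surrogate distributions that characterize many-sample distinguishers also appear in [18]. Lemma 4 is related to Hölder error bounds for linear matrix inequalities [21], although its perturbations act on the vectors that define the constraints.
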